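# RELATIVE ERRORS IN THE PROXIMAL POINT ALGORITHM: THE CRITICAL TOLERANCE DEPENDS ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's linear convergence theorem for the proximal point algorithm permits relative errors $\delta_k$ with $\sum\delta_k<\infty$. We ask how slowly $\delta_k$ may decrease when the proximal parameter is constant and the operator is maximal monotone on $R^n$, with a nonempty bounded set of zeros. In the plane the critical order is $k^{-1/3}$. In $R^3$ every tolerance $k^{-1/2}(\log k)^b$ forces the iterates to approach the zeros, but no tolerance $k^{-1/2}\exp((\log k)^\alpha)$, $0<\alpha<1$, does. For $n\ge4$ the critical order is $(\log k/k)^{1/2}$, with the sharp constant $\frac12(\lfloor n/2\rfloor-1)^{-1/2}$. The counterexamples are unbounded sequences for continuous operators that satisfy Rockafellar's Lipschitz condition.

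## 1. Introduction.

Let $T$ be a maximal monotone operator on $R^n$, let $c>0$, and put $P=(I+cT)^{-1}$. The proximal point algorithm seeks a zero of $T$ by iterating $P$ approximately. We consider two tests of accuracy introduced by Rockafellar [5]:

$$\text{(B)}\qquad \|z^{k+1}-P(z^k)\|\le\delta_k\|z^{k+1}-z^k\|,$$

$$\text{(B}'\text{)}\qquad \operatorname{dist}\big(0,\;cT(z^{k+1})+z^{k+1}-z^k\big)\le\delta_k\|z^{k+1}-z^k\|.$$

The second implies the first [5, Prop. 3]. Here the labels refer to the inequalities alone, without any summability requirement.

Suppose $T^{-1}$ is *Lipschitz continuous at* 0, meaning that $T$ has a unique zero $\bar z$ and that $\|z-\bar z\|\le a\|w\|$ whenever $w\in T(z)$ is small. Theorem 2 of [5] shows that a bounded sequence satisfying (B) with $\sum\delta_k<\infty$ converges linearly, with asymptotic ratio at most $a/(a^2+c^2)^{1/2}$. The local part of that proof needs only $\delta_k\to0$. The question is how much more is needed to keep the iterates bounded.

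Luque [4] extended the rate analysis to nonunique solutions. Solodov and Svaiter [7], [8] obtained convergence with a fixed tolerance by adding a correction step. Their examples and those of [1] show that the correction cannot simply be omitted. Summable tolerances remain the hypothesis in recent work on the uncorrected method [3], while nonsummable absolute errors are used in [2] to obtain approximate solutions. A standard estimate, Proposition 1(b) below, gives boundedness in every dimension if $\sum\delta_k^2<\infty$. Our positive results go beyond that bound, and our counterexamples have vanishing tolerances.

Call $\{\delta_k\}$ *safe* in $R^n$ if (B) implies $\operatorname{dist}(z^k,T^{-1}(0))\to0$ whenever $T^{-1}(0)$ is nonempty and bounded. Say that it *fails* in $R^n$ if some unbounded sequence satisfies (B′) for a continuous monotone $T:R^n\to R^n$ with $T^{-1}$ Lipschitz continuous at 0. Theorems 1–3 give the following classification, in which $\theta_n=\frac12(\lfloor n/2\rfloor-1)^{-1/2}$.

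| Dimension | Safe | Fails |
|---|---|---|
| $n=2$ | $\theta k^{-1/3}$, $\theta$ small | $2k^{-1/3}$ |
| $n=3$ | $k^{-1/2}(\log k)^b$, every $b$ | $k^{-1/2}\exp((\log k)^\alpha)$, $0<\alpha<1$ |
| $n\ge4$ | $\theta(\log k/k)^{1/2}$, $\theta<\theta_n$ | $\theta(\log k/k)^{1/2}$, $\theta>\theta_n$ |

We do not determine the best planar constant, the exact subpolynomial factor in $R^3$, or the case $\theta=\theta_n$. The parameter $c$ is constant throughout.

The mechanism can be seen in the familiar example of a rotation. At angular speed $\omega$, errors can increase $\log\|z^k\|$ by about $\delta_k\omega-\omega^2/2$ per step. Escape therefore requires ever slower rotations, and monotonicity obstructs changes of speed. In the plane the speed must change gradually. In $R^3$ a slower rotation can be placed in a narrow cone around the axis of a faster one. From dimension four on, orthogonal planes can take turns.

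## 2. Reduction to boundedness.

Replacing $T$ by $cT$, we take $c=1$. In proofs of safety, $T^{-1}(0)$ is bounded and, after translation, contains 0. Since tolerances may be enlarged, we also suppose that $\delta_k$ eventually decreases to 0. For a sequence satisfying (B), put

$$p_k=P(z^k),\quad q_k=z^k-p_k\in T(p_k),\quad d_k=z^k-z^{k+1},\quad e_k=q_k-d_k.$$

Then $z^{k+1}=p_k+e_k$, $\|e_k\|\le\delta_k\|d_k\|$, $\|p_k\|\le\|z^k\|$, and $s_k:=\langle p_k,q_k\rangle\ge0$.

PROPOSITION 1. (a) *Writing $\Delta u=u_j-u_k$ for any sequence $u$, one has*

$$\|z^{j+1}-z^{k+1}\|^2-\|z^j-z^k\|^2\le-\|\Delta d\|^2+2\langle\Delta e,\Delta z-2\Delta d\rangle .$$

(b) *If $\delta_k\le1/16$, then*

$$\|z^{k+1}\|^2-\|z^k\|^2+2s_k\le-\tfrac34\|d_k\|^2+2\delta_k\|d_k\|\|z^k\|\le-\tfrac12\|d_k\|^2+4\delta_k^2\|z^k\|^2 .$$

(c) *If $\delta_k\le1/16$, then $\|q_{k+1}\|^2\le(1+2\delta_k^2)\|q_k\|^2$.*

*Proof.* In the identity $\|\Delta z\|^2=\|\Delta p\|^2+\|\Delta q\|^2+2\langle\Delta p,\Delta q\rangle$, expand the two squares using $\Delta p=(\Delta z-\Delta d)-\Delta e$ and $\Delta q=\Delta d+\Delta e$. Monotonicity gives (a). The same calculation against the stationary sequence 0, with the inner product retained, gives (b). For (c), monotonicity reads $\langle q_{k+1}-q_k,e_k-q_{k+1}\rangle\ge0$, whence $\|q_{k+1}\|^2\le\|q_k\|^2+\|e_k\|^2$. ∎

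PROPOSITION 2. *If $\{z^k\}$ is bounded, then $\operatorname{dist}(z^k,T^{-1}(0))\to0$. Otherwise there is $\tau>0$ such that $\|z^k\|\ge\tau/(4\delta_k^2)$ for all large $k$.*

*Proof.* Let $D(z)=\operatorname{dist}(z,T^{-1}(0))$, so that $D(Pz)^2\le D(z)^2-\|z-Pz\|^2$. In the bounded case $e_k\to0$. Choose a subsequence along which $z^k\to z$ and $D(z^{k+1})\to\lambda=\limsup D(z^k)$. Then $\lambda^2\le\lambda^2-\|z-Pz\|^2$. Thus $z$ is a zero and $\lambda=D(Pz)=0$.

Since $T^{-1}(0)$ is nonempty and bounded, $T^{-1}$ has nonempty, uniformly bounded values on a ball $\|w\|\le\tau$ [6, 12.37–12.38]. Monotonicity, tested at $w=\tau p_k/\|p_k\|$, yields $s_k\ge\tau\|z^k\|-C\|d_k\|-C$. By Proposition 1(b),

$$\|z^{k+1}\|^2\le(1+4\delta_k^2)\|z^k\|^2-2\tau\|z^k\|+C'.$$

If $\|z^j\|\le\tau/(4\delta_j^2)$ for one sufficiently large $j$, this inequality keeps all later iterates in the same ball. ∎

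*Remark* 1. Under the Lipschitz condition, a safe tolerance gives the full linear rate of [5, Thm. 2]. That proof uses summability only to obtain $z^{k+1}-z^k\to0$ and $\delta_k\to0$.

Three observations will shorten the counterexamples. A continuous monotone mapping on $R^n$ is maximal [6, 12.7]. A sequence need only be constructed for large $k$, since $z^k=z^{k+1}+T(z^{k+1})$ extends it backward without error. Finally, let $\Pi$ denote projection onto the unit ball. If $T-\Pi$ is monotone and vanishes at 0, then $\|T(z)\|\ge\min\{\|z\|,1\}$, so $T^{-1}$ is Lipschitz continuous at 0.

## 3. The plane.

We identify $R^2$ with $\mathbb C$. In this section $C$ denotes absolute constants. We first show that a long, confined trajectory cannot merely oscillate along a line.

PROPOSITION 3. *Write $q_k=(v_k,w_k)$ in any orthonormal coordinates. With sums over $u\le k<u'$,*

$$\sum|v_k|\le3\sum|w_k|+2\sum\|e_k\|+2\|z^u-z^{u'}\|.$$

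*Proof.* Let $G_\pm$ consist of the points $p_k$, $u\le k<u'$, with $\pm v_k>|w_k|$. For $(x,y)\in G_+$ and $(x',y')\in G_-$, monotonicity gives $x-x'\ge-|y-y'|$. Put $f(y)=\max_{G_-}(x'-|y-y'|)$, or take a sufficiently negative constant if $G_-$ is empty. Then $f$ is 1-Lipschitz, and $\pm(x-f(y))\ge0$ on $G_\pm$.

Let $V(x,y)=|x-f(y)|$. The difference $V(z^k)-V(p_k)$ is at least $|v_k|-|w_k|$ if $|v_k|>|w_k|$, and at least $-|v_k|-|w_k|$ otherwise. In either case it is at least $|v_k|-3|w_k|$. Sum, using that $V$ is 2-Lipschitz. ∎

PROPOSITION 4. *Suppose $\{z^k\}$ is unbounded, $\|z^{k_0}\|\le R$, and $\delta_k\le\delta$ for $k\ge k_0$, where $\delta$ is below a suitable absolute constant. Then there is a real $\omega$ with $0<|\omega|\le C\delta$ such that*

$$|q-i\omega p|\le C\delta|\omega|R\quad\text{whenever}\quad q\in T(p),\ |p|\le R/50 .$$

*Proof.* Let $u'>k_0$ be the first index with $\|z^{u'}\|\ge3R$, and let $u<u'$ be the last with $\|z^u\|\le2R$. For $u\le k<u'$ we have $R\le|p_k|\le3R$. Put $\ell=\sum|q_k|$ over this range. Proposition 1(b) gives

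$$R^2+\sum(s_k+|q_k|^2)\le C\delta R\ell. \tag{3.1}$$

Hence $\|z^u-z^{u'}\|$, $\sum|e_k|$ and $|\sum q_k|$ are at most $C\delta\ell$. By Proposition 3, every unit vector $y$ satisfies $\sum\langle q_k,y\rangle_+\ge(\frac18-C\delta)\ell\ge\ell/9$.

Call $k$ *good* if $q_k\ne0$ and $s_k+|q_k|^2\le C_1\delta R|q_k|$. By (3.1), $C_1$ can be chosen so that the other indices contribute at most $\ell/100$ to $\ell$. Thus for every unit $y$, some good $k$ has $\langle q_k,y\rangle\ge|q_k|/10$. At good indices,

$$q_k=(\alpha_k+i\omega_k)p_k,\qquad 0\le\alpha_k\le C\delta|\omega_k|,\qquad 0<|\omega_k|\le C\delta .$$

Given a good $j$, choose $k$ as above for $y=p_j/|p_j|$. Then

$$(\operatorname{sgn}\omega_k)\langle ip_k,p_j\rangle\ge|p_k||p_j|/11, \tag{3.2}$$

while monotonicity gives $(\omega_k-\omega_j)\langle ip_k,p_j\rangle\le C\delta R^2(|\omega_k|+|\omega_j|)$. It follows that $\omega_k$ and $\omega_j$ have the same sign and that $|\omega_k|\le(1+C\delta)|\omega_j|$.

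Start at a good $j$ minimizing $|\omega_j|$, set $\omega=\omega_j$, and repeat this choice 70 times. All selected indices satisfy $|q_k-i\omega p_k|\le C\delta|\omega|R$. By (3.2), the selected points advance in one direction by angles in $[1/11,\pi-1/11]$, so they go completely around the origin. Every unit $y$ therefore has $\langle p_k,y\rangle\ge R/23$ at one of them.

Take $y$ in the direction of $w=q-i\omega p$. Since $T-i\omega$ is monotone,

$$(\tfrac1{23}-\tfrac1{50})R|w|\le\langle w,p_k-p\rangle\le\langle q_k-i\omega p_k,p_k-p\rangle\le C\delta|\omega|R^2. \qquad ∎$$

THEOREM 1. (a) *There is an absolute $\theta>0$ such that $\delta_k=\theta k^{-1/3}$ is safe in $R^2$.*

(b) *The tolerance $\delta_k=2k^{-1/3}$ fails in $R^2$.*

*Proof.* (a) Suppose the sequence is unbounded, and let $k_j$ be the first index with $\|z^k\|>2^j$. For large $j$, apply Proposition 4 at $k_j$ with $R=50\cdot2^j$, obtaining a number $\Omega_j$. Compare the conclusions for $j$ and $j+1$ at $p_{k_j-1}$, whose modulus lies in $[2^{j-1},2^j]$. This gives

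$$|\Omega_{j+1}|^{-1}\le(1+C\delta_{k_j})|\Omega_j|^{-1}.$$

For $k_{j-1}\le k<k_j$ we have $|q_k|\le2^{j+1}|\Omega_j|$. During these steps the norm increases by at least $2^{j-2}$ and by at most $\sum|e_k|$. Thus $|\Omega_j|^{-1}\le C\sum\delta_k$ over this range, and

$$|\Omega_{j+1}|^{-1}-|\Omega_j|^{-1}\le C\sum_{k_{j-1}\le k<k_j}\delta_k^2 .$$

Summing and using $|\Omega_j|\le C\delta_{k_j}$, we find $\limsup\delta_k\sum_{l<k}\delta_l^2\ge1/C$. The left side equals $3\theta^3$, so this is impossible for small $\theta$.

(b) Put $T(z)=(s^{-2}+is^{-1})z$, where $s=\max\{3,\log|z|\}$. For $s>3$, the symmetric part of its derivative has, in the radial and tangential directions, diagonal entries $s^{-2}-2s^{-3}$ and $s^{-2}$ and off-diagonal entry $-s^{-2}/2$. This matrix is positive definite. Hence the Lipschitz mapping $T$ is monotone. Since $|T(z)|\ge|z|/s$, its inverse is Lipschitz continuous at 0.

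Take $|z^k|=\exp(k^{1/3})$ and $\arg(z^k/z^{k+1})=1/s$, where $s=(k+1)^{1/3}$. Then

$$z^k-z^{k+1}=\big(is^{-1}-\tfrac56s^{-2}+O(s^{-3})\big)z^{k+1}.$$

The relative residual in (B′) is asymptotic to $\frac{11}6k^{-1/3}$. ∎

## 4. Growth and frequency.

We now show, in any dimension, that growth requires rotation at an identifiable frequency and that few frequencies can coexist. Throughout this section $\{z^k\}$ is unbounded and

$$\delta_k=\theta k^{-1/2}(\log k)^b,\qquad \theta>0,\quad b\ge\tfrac12 .$$

Fix $0<\eta\le1/5$, and let $m=\lfloor n/2\rfloor$. Constants may depend on all these data.

Put $B=4b+4$. Starting from a large $t_0$, divide the indices into blocks $I_\nu=\{t_\nu,\dots,t_{\nu+1}-1\}$ of length $\lfloor t_\nu/(\log t_\nu)^B\rfloor$. Omitting $\nu$ when one block is under discussion, write

$$\Lambda=\log t,\quad N=|I|,\quad H=\lfloor t^{3/4}\rfloor,\quad\delta=\delta_t,\quad\varepsilon=t^{-1/2}\Lambda^{-b-2},\quad\kappa=\Lambda^{-B-2}.$$

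Then $N\delta^2\to0$, $N\delta\varepsilon\le C\kappa$, and $\sum_\nu\kappa_\nu<\infty$. All assertions concern sufficiently late blocks. The notation $X\lessapprox Y$ means $X\le\Lambda^CY$.

The Fourier series of $|\sin|$ gives

$$\sigma(\xi):=|1-e^{i\xi}|=\sum_{h\ge1}\mu_h|1-e^{ih\xi}|^2,\qquad\mu_h=\frac4{\pi(4h^2-1)}. \tag{4.1}$$

Define

$$\Phi_\nu(k)=\varepsilon\|z^k\|^2+\sum_{h=1}^H\mu_h\|z^{k+h}-z^k\|^2,\qquad\Psi_\nu=\max_{l\le\nu}\Phi_l(t_l),\qquad R^2=\Psi/\varepsilon .$$

Since $\varepsilon$ decreases, Proposition 1(b) gives $\|z^k\|\le2R$ for $t_0\le k\le t+2N$. Moreover,

$$\sum_{k\in I}s_k\le CR^2,\qquad\|d_k\|\le C\delta R\quad(t\le k\le t+2N). \tag{4.2}$$

For the first estimate, sum Proposition 1(b) over $I$. For the second, sum it over the $\lfloor\delta^{-2}\rfloor$ steps preceding $k$ and use Proposition 1(c). Propositions 2 and 1(b) also give

$$\tfrac43\Lambda\le\log\Psi\le C\Lambda^{2b+1}. \tag{4.3}$$

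For $\xi\in(2\pi/N)\mathbb Z\cap(-\pi,\pi]$, write $\hat u(\xi)=N^{-1}\sum_{k\in I}u_ke^{-ik\xi}$. Remove the drift by setting $x_k=z^k+(k-t)\hat d(0)$, where $\|\hat d(0)\|\le4R/N$. Then $x_{t+N}=x_t$, so

$$\hat d(\xi)=(1-e^{i\xi})\hat x(\xi)\qquad(\xi\ne0). \tag{4.4}$$

Assign to $\xi$ the mass $M(\xi)=\sigma(\xi)\|\hat x(\xi)\|^2/\Psi$, and put

$$g(\sigma)=\sigma\,[\,2(1+\eta)\delta-(1-\eta)\sigma\,]_+ .$$

Divide $[\varepsilon,3\delta]$ into at most $\Lambda/\kappa$ closed *bands* of logarithmic length at most $\kappa$. A band is *heavy* if the frequencies with $\sigma(\xi)$ in it have total mass at least $\kappa\varepsilon/(\Lambda\delta)$. A block is *active* if it has a heavy band. In that case, let $\omega_\nu$ maximize $g$ over the heavy bands, and set $G_\nu=(1+\eta)Ng(\omega_\nu)$. Otherwise set $G_\nu=0$. Note that $G_\nu\le CN\delta^2\to0$.

PROPOSITION 5. *For late blocks $\nu\le\nu'$,*

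$$\log(\Psi_{\nu'}/\Psi_\nu)\le1+\sum_{\nu\le l<\nu'}G_l .$$

*Proof.* Let $|u|$ be the maximum norm of a sequence on $[t,t+2N]$, and put

$$E(u,v)=\frac1N\sum_{k\in I}\sum_{h\le H}\mu_h\langle u_{k+h}-u_k,v_{k+h}-v_k\rangle .$$

For each $h$, extending $u,v$ periodically from $I$ affects only $h$ terms. Also $\sum_{h\le H}h\mu_h\le C\Lambda$ and $\sum_{h>H}\mu_h\le C/H$. Parseval's identity and (4.1) therefore give

$$E(u,v)=\sum_\xi\sigma\operatorname{Re}\langle\hat u,\hat v\rangle+O(|u||v|/H),\qquad E(z,v)=E(x,v)+O(R|v|/H). \tag{4.5}$$

Errors of size $R^2/H$ are $o(\kappa\Psi)$.

By Proposition 1 and (4.2), one step increases $\Phi$ by at most $C\Lambda\delta^3R^2$. Since $N\Lambda\delta^3/\varepsilon=O(1/\Lambda)$, we have $\Phi(k)\le(1+o(1))\Psi$ throughout the block. Averaging and applying (4.5), we obtain

$$\sum_\xi M(\xi)\le1+\eta. \tag{4.6}$$

Next, Proposition 1 gives

$$\Phi(t+N)-\Phi(t)\le2\varepsilon\delta\sum_{k\in I}\|d_k\|\|z^k\|+N[-E(d,d)+2E(e,z)-4E(e,d)].$$

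The first term is at most $\eta N\delta\sum\|\hat d\|^2+C\kappa\Psi$. For the others, use (4.5), the inequality $\sum\|\hat e\|^2\le\delta^2\sum\|\hat d\|^2$, and

$$2\sum\sigma\|\hat e\|\|\hat x\|\le2\delta\sum\|\hat d\|^2,\qquad4\sigma\|\hat e\|\|\hat d\|\le\eta\sigma\|\hat d\|^2+8\eta^{-1}\|\hat e\|^2 .$$

The result is

$$\Phi(t+N)-\Phi(t)\le N\sum_\xi[2(1+\eta)\delta-(1-\eta)\sigma]\|\hat d\|^2+C\kappa\Psi .$$

The term $\xi=0$ is $O(R^2/H)$. Passing from $\Phi_\nu$ to $\Phi_{\nu+1}$ at $t+N$ adds at most $CR^2/H$. Hence, by (4.4),

$$\Psi_{\nu+1}/\Psi_\nu\le1+N\sum_\xi g(\sigma(\xi))M(\xi)+C\kappa .$$

The function $g$ vanishes beyond $3\delta$. Frequencies with $\sigma<\varepsilon$, together with bands that are not heavy, contribute at most $CN\delta\varepsilon\le C\kappa$. Heavy bands contribute at most $G_\nu$ by (4.6). Take logarithms and sum. ∎

PROPOSITION 6. *Among sufficiently late blocks, there do not exist $m+1$ active ones of which every pair $\nu<\nu'$ satisfies*

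$$\Psi_{\nu'}\le t_{\nu'}^{1-\eta}\Psi_\nu,\qquad|\log(\omega_{\nu'}/\omega_\nu)|\ge3\kappa_\nu. \tag{4.7}$$

*Proof.* Consider $\nu\le\nu'$ satisfying the first inequality, and use primes for the second block. By (4.3), $\Lambda'\le3\log\Psi\le C\Lambda^{2b+1}$. Powers of $\Lambda'$ may thus be absorbed into $\lessapprox$. Also $R\le R'$ and

$$\frac{R'}{RN'}\lessapprox t^{-1/4}(t')^{-1/4-\eta/2}\le t^{-1/2-\eta/2}. \tag{4.8}$$

For $j\in I$ and $k\in I'$, put $K_{jk}=\langle q_j,p_k\rangle+\langle p_j,q_k\rangle$. Monotonicity gives $K_{jk}\le s_j+s_k$. The mean of $q_j$ over $I$ has norm at most $CR/N$, and similarly on $I'$, so the mean of $K$ has modulus at most $CRR'/N$. Since $|K|=2K_+-K$, estimates (4.2) and (4.8) yield

$$\operatorname{mean}|K|\le C\Big(\frac{RR'}N+\frac{R'^2}{N'}\Big)\lessapprox t^{-1/2-\eta/2}RR'.$$

Together with $|K_{jk}|\le C\delta RR'$, this gives $\operatorname{mean}K^2\lessapprox t^{-1-\eta/2}R^2R'^2$.

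Restrict attention to the $O(N\delta)$ frequencies with $\varepsilon\le\sigma\le3\delta$. At each of them $\|\hat x-\hat z\|=\|\hat d(0)\|/\sigma\le4R/(N\varepsilon)$. In the $\ell^2$ norm over these frequencies, therefore,

$$\|\hat p-\hat x\|_2\lessapprox t^{-1/4}R,\qquad\|\hat q+i\xi\hat x\|_2\le C\delta^2R.$$

The analogous bounds hold on $I'$. The Fourier coefficients of $K$ are $\langle\hat q(\xi),\hat p'(\xi')\rangle+\langle\hat p(\xi),\hat q'(\xi')\rangle$, with Hermitian products. They equal $-i(\xi-\xi')\langle\hat x(\xi),\hat x'(\xi')\rangle$, up to an error of $\ell^2$ norm $\lessapprox t^{-3/4}RR'$. By Parseval's identity,

$$\sum_{\xi,\xi'}(\xi-\xi')^2|\langle\hat x(\xi),\hat x'(\xi')\rangle|^2\lessapprox t^{-1-\eta/2}R^2R'^2. \tag{4.9}$$

For an active block, form

$$X_\nu=\sum\hat x(\xi)\hat x(\xi)^*\Big/\sum\|\hat x(\xi)\|^2,$$

summing over the positive frequencies of a heavy band containing $\omega_\nu$. This matrix is positive semidefinite with trace one, and its denominator is $\gtrapprox R^2$. The negative frequencies give $\overline X_\nu$.

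Frequencies of opposite signs in the two bands differ by at least $\varepsilon$. Under the second inequality in (4.7), those of equal sign differ by at least $\varepsilon\kappa/2$. If $m+1$ blocks satisfied (4.7), then by (4.9) all pairwise products of the $2m+2$ matrices $X_\nu,\overline X_\nu$ would have trace $o(1)$. Were such families to occur arbitrarily late, a limit would give $2m+2>n$ nonzero matrices with mutually orthogonal ranges in $\mathbb C^n$. ∎

## 5. Dimension three.

THEOREM 2. (a) *Every tolerance $\delta_k=O(k^{-1/2}(\log k)^b)$ is safe in $R^3$.*

(b) *For $0<\alpha<1$, the tolerance $\delta_k=k^{-1/2}\exp((\log k)^\alpha)$ fails in $R^3$.*

*Proof.* (a) Suppose the sequence is unbounded, and apply §4 with $m=1$. By (4.3) and Proposition 5, infinitely many blocks are active. Consecutive active blocks $\nu<\nu'$ have $\Psi_{\nu'}/\Psi_\nu\le C$, so Proposition 6 forces $|\log(\omega_{\nu'}/\omega_\nu)|<3\kappa_\nu$. As $\sum\kappa_\nu<\infty$, the numbers $\omega_\nu$ have a positive limit. This contradicts $\omega_\nu\le3\delta_{t_\nu}$.

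(b) Write $z=(\zeta,h)\in\mathbb C\times R$. For $0<\gamma\le1$, we construct an approximate rotation that vanishes on the cone $D_\gamma=\{|\zeta|\le\gamma h\}$. Let $\rho\ge0$ be the least number with $\rho^2+\gamma^2(h+\gamma\rho)_+^2\ge|\zeta|^2$. Set

$$h'=(h+\gamma\rho)_+,\qquad w=\frac{\rho\zeta}{\gamma h'-i\rho},\qquad W_\gamma(z)=(w,h-h'),$$

with $w=0$ if $\rho=0$. Then $|w|=\rho$, and $W_\gamma$ is continuous with $\|W_\gamma(z)\|\le C\|z\|$.

The point $y=(\zeta+iw,h')$ lies in $D_\gamma$; when $\rho>0$, its first component is $\gamma h'w/\rho$. The vector $W_\gamma(z)$ is normal to $D_\gamma$ at $y$, because $h-h'\le-\gamma\rho$ and $h'(\gamma\rho+h-h')=0$. Since $z=y+(-iw,h-h')$, the monotonicity of the normal cone shows that $W_\gamma$ is monotone. Moreover, $w/\zeta$ has nonnegative real and imaginary parts, and

$$\|W_\gamma(z)-(i\zeta,0)\|\le\gamma(h+2|\zeta|)\qquad(h\ge0). \tag{5.1}$$

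Take $L_1$ large and $L_{j+1}=L_j^{2/\alpha}$. Put

$$\omega_j=e^{-L_j},\qquad\gamma_j=\omega_1\cdots\omega_j,\qquad k_j=\lfloor\exp(2L_j+L_j^\alpha)\rfloor,$$

with $\gamma_0=1$ and $k_0=\lfloor k_1/4\rfloor$. Define

$$T=\Pi+\sum_{j\ge1}(\omega_j-\omega_{j+1})W_{\gamma_j}.$$

Stage $j$ occupies $k_{j-1}\le k<k_j$. Within it, write $\omega=\omega_j$ and $\gamma=\gamma_{j-1}$. By (5.1),

$$\|T(z)-(i\omega\zeta,0)\|\le1+3\omega^2\gamma h\qquad(z\in D_\gamma). \tag{5.2}$$

Since $\gamma\ge\exp(-2L_j^{\alpha/2})$, we also have

$$\omega^2\gamma k_j\ge2\log(2k_{j+1})\ge1. \tag{5.3}$$

Suppose the stage begins with $\gamma h/2<|\zeta|\le h$ and $h\ge2k_j$, as can be arranged for $j=1$.

First take exact steps until $|\zeta|\le\gamma h/2$. The last component of $T$ is at most 1, so $h$ stays above half its initial value. The first component is $\lambda\zeta$ with $\operatorname{Re}\lambda\ge0$, and (5.1) gives $\operatorname{Im}\lambda\ge\omega/2$ while $|\zeta|>\gamma h/2$. Each step before the last therefore divides $|\zeta|$ by at least $(1+\omega^2/4)^{1/2}$. This phase takes at most $C\omega^{-2}\log(4/\gamma)\le k_j/4$ steps. Its final step has length $O(\omega\gamma h)$ by (5.2) and (5.3), so it ends with $\gamma h/4\le|\zeta|\le\gamma h/2$.

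For the remaining steps, at least $k_j/2$ in number, set

$$z^{k+1}=e^{\omega^2\gamma}(e^{-i\omega}\zeta^k,h^k).$$

Both $z^k-z^{k+1}$ and $T(z^{k+1})$ equal $(i\omega\zeta^{k+1},0)+O(\omega^2\gamma h^{k+1})$. The relative residual is thus $O(\omega)$, whereas $\delta_k\ge\omega\exp(L_j^\alpha/2)$. Hence (B′) holds. By (5.3) the stage ends with $h\ge2k_{j+1}$, and the induction continues. ∎

## 6. Dimension four and higher.

THEOREM 3. *Let $n\ge4$, $m=\lfloor n/2\rfloor$, and $\delta_k=\theta(\log k/k)^{1/2}$.*

(a) *If $4\theta^2(m-1)<1$, this tolerance is safe in $R^n$.*

(b) *If $4\theta^2(m-1)>1$, it fails in $R^n$.*

*Proof.* (a) Suppose the sequence is unbounded, and apply §4 with $b=1/2$. We have $\sum G_\nu/\Lambda_\nu=\infty$. Otherwise Proposition 5 and Kronecker's lemma would give $\log\Psi=o(\Lambda)$, contrary to (4.3). Lay intervals of lengths $G_\nu/\Lambda_\nu$ end to end on $[0,\infty)$, and let $f$ equal $\log\omega_\nu$ on the corresponding interval.

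We first bound the measure of the set where $\log\omega\le f\le\log\omega+\eta$, for small $\omega$. The blocks involved have $\Lambda_\nu\sim\lambda:=2\log(1/\omega)$, because $\varepsilon\le\omega_\nu\le3\delta$. Since $N=o(t)$, the measure is at most

$$\frac{(1+C\eta)\omega}\lambda\int_0^\infty\big[2(1+C\eta)\theta\sqrt{\lambda/t}-(1-\eta)\omega\big]_+dt\le\Gamma:=4\theta^2(1+C'\eta), \tag{6.1}$$

with absolute constants $C,C'$.

Put $W=1-2\eta$, fix a positive integer $K$, and let $s=\eta/(3Km)$. By Proposition 5, blocks meeting a late interval of length $W$ satisfy the first inequality of (4.7). By Proposition 6, $f$ cannot take there $m+1$ values at mutual distances at least $s$.

Now take a late interval $J$ of length $KW$. The finite set $f(J)$ is covered by $Km$ intervals of length $2s$. Split it at every gap of size at least $s$. Each resulting cluster has diameter at most $\eta$. By (6.1), its preimage $E_l\subset J$ has measure at most $\Gamma$, so there are at least $KW/\Gamma$ clusters.

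The sets $E_l+[0,W]$ have measures at least $|E_l|+W$. They lie in an interval of length $(K+1)W$, and no point belongs to more than $m$ of them. Consequently

$$KW+KW^2/\Gamma\le m(K+1)W.$$

Letting $K\to\infty$ and then $\eta\to0$ gives $1\le4\theta^2(m-1)$, a contradiction.

(b) Choose $\theta'>\theta_n$ and $0<\eta<1$ with $(1+3\eta)\theta'\le\theta$. Then choose an integer $K\ge3$ and a number $\gamma$ such that

$$\frac1{2(m-1)}<\gamma<2\theta'^2(1-K^{-1/2})^2. \tag{6.2}$$

Put $\beta_k=\theta'(\log k/k)^{1/2}$, $\omega_j=2\beta_{K^j}$, and $\rho_j=K^{\gamma j(j+1)/2}$.

On $\mathbb C$, let

$$U(\zeta)=\frac\zeta{\sqrt{(|\zeta|^2-1)_+}-i}.$$

This continuous mapping equals $i\zeta$ on the unit disc, and $|U(\zeta)|=\min\{|\zeta|,1\}$. It is monotone because $\zeta+iU(\zeta)$ is normal to the disc at $U(\zeta)$.

Index the factors of $\mathbb C^m$ modulo $m$. Let $T$ be the product of the mappings

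$$T_l(\zeta)=\Pi\zeta+\sum_{j\ge1,\ j\equiv l}(\omega_j-\omega_{j+m})\rho_jU(\zeta/\rho_j).$$

If $n$ is odd, use $\Pi$ on the extra coordinate and keep that coordinate zero. Again $\|T(z)\|\ge\min\{\|z\|,1\}$.

For $j\equiv l$ and $|\zeta|\le\rho_j$, the first inequality in (6.2) gives

$$|T_l(\zeta)-i\omega_j\zeta|\le f_j:=C\omega_j\rho_{j-m}=o(\omega_j^2\rho_{j-1}).$$

The resolvent $P_l$ does not increase moduli. On the same disc it therefore satisfies

$$|P_l\zeta|\ge e^{-\omega_j^2/2}|\zeta|-f_j,\qquad|\zeta-P_l\zeta|\ge\omega_j|P_l\zeta|-f_j. \tag{6.3}$$

For large $j$, stage $j$ occupies $K^{j-1}\le k<K^j$, where $\beta_k\ge\omega_j/2$. Suppose that initially every component has modulus at most $\rho_{j-1}$, and that component $j$ has modulus at least $\eta\rho_{j-1}/10$. Write $a_k$ for the modulus of component $j$.

Set $z^{k+1}=P(z^k+r_k)$, so that $r_k$ is the residual in (B′). Choose it to raise $a_k$ radially to

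$$\min\{(1+(1+\eta)\beta_k\omega_j)a_k,\ \rho_j\}.$$

During the last $N=\lfloor\omega_j^{-2}\rfloor$ steps, let it also increase the modulus of component $j+1$ by $\eta\omega_j^2\rho_j/4$.

By (6.3) and induction on $k$,

$$a_{k+1}\ge\min\{a_k\exp(\beta_k\omega_j-\omega_j^2/2),\ \rho_j/2\}.$$

The exponents are nonnegative. Their sum over the stage is asymptotic to $2\theta'^2(1-K^{-1/2})^2j\log K$, and the last $N$ contribute only $O(1)$. Since $\log(\rho_j/\rho_{j-1})=\gamma j\log K$, the second inequality in (6.2) ensures that $a_k\ge\rho_j/2$ during those last steps.

It follows that throughout the stage

$$\|r_k\|\le(1+2\eta)\beta_k\omega_ja_k,\qquad\|z^{k+1}-z^k\|\ge\|z^k-Pz^k\|-\|r_k\|\ge(1-o(1))\omega_ja_k .$$

Thus (B′) holds. All components remain of modulus at most $\rho_j$. By (6.3), component $j+1$ finishes with modulus at least

$$Ne^{-1/2}\eta\omega_j^2\rho_j/4-Nf_{j+1}\ge\eta\rho_j/10 .$$

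The next stage can therefore begin, and the sequence is unbounded. ∎
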